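# Fitzpatrick Functions, Variational Limits and Bigger Conjugates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limits of Fitzpatrick functions of maximal monotone operators on an infinite-dimensional real Banach space, for the bounded strong×weak\* epi-convergence of Eberhard and Wenczel. Two strong×weak\* closed convex functions $h,k$ are the limits of a net of Fitzpatrick functions and of their transposed conjugates exactly when $\langle\cdot,\cdot\rangle\le h\le k$ and $h^{*\dagger}\le k$. Limits that are not closed are also classified, and sequences suffice in separable spaces. Thus conjugation is not continuous, and the proper closed limits that respect it are exactly the closed bigger-conjugate functions. If the space is also separable and reflexive, these are exactly the proper Mosco limits of Fitzpatrick functions. Finally we prove a dilation theorem, valid in every real Banach space. A proper closed convex function is bigger-conjugate if and only if it is both the section at zero and the partial infimum of one Fitzpatrick function, obtained by adjoining a Hilbert space.

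**Keywords** Maximal monotone operators · Fitzpatrick function · Bigger-conjugate functions · Epi-convergence · Dilation

**Mathematics Subject Classification** 47H05 · 46N10 · 49J45 · 49J53

## Introduction

A maximal monotone operator $T$ on a real Banach space $X$ can be described as the set where a convex function on $X\times X^*$, lying above the duality product, touches that product. The least such function is the Fitzpatrick function $F_T$ [5]. Its transposed conjugate $P_T=F_T^{*\dagger}$, the Penot function, is another. Limits of operators can therefore be studied through variational limits of convex functions, as in [6, 7, 11, 14].

To do this outside reflexive spaces, Eberhard and Wenczel [4] introduced an epi-convergence based on bounded nets that converge strongly in $X$ and weak\* in $X^*$. They applied it to $F_{tT}$ as $t\downarrow0$, in order to represent the recession operator of $T$. Much of their analysis is aimed at placing that limit in the following class, due to Simons [13] (see also [1]).

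**Definition 1** A proper convex function $h$ on $X\times X^*$ is *bigger-conjugate* if $\langle\cdot,\cdot\rangle\le h\le h^{*\dagger}$.

Fitzpatrick functions, by which we always mean those of maximal monotone operators, are bigger-conjugate. They are special members of the class, being minimal among the convex functions above the duality product. For instance, $\frac12\|x\|^2+\frac12\|x^*\|^2$ on a nonzero Hilbert space is bigger-conjugate but is not a Fitzpatrick function. This suggests reversing the problem considered in [4]. *Which functions are limits of Fitzpatrick functions? Does the bigger-conjugate property survive in the limit, and does anything more?*

We answer this in every infinite-dimensional Banach space, using nets in general and sequences when $X$ is separable. Theorem 11 describes all pairs $(h,k)$ that are joint limits of $(F_{T_i},P_{T_i})$. Apart from a regularity condition, which every closed convex function satisfies, the only constraints are $\langle\cdot,\cdot\rangle\le h\le k$ and $h^{*\dagger}\le k$. So the bigger-conjugate property can be lost. For proper closed limits, Theorem 15 shows that it is exactly what survives in three settings: when the conjugates converge to $h^{*\dagger}$, when the operators have uniformly bounded ranges (with the corresponding bound on $\operatorname{dom}h$), and under Mosco convergence in a separable reflexive space.

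Theorem 20 is an exact counterpart, valid in every Banach space. Each closed bigger-conjugate function becomes a Fitzpatrick function after Hilbert space variables are adjoined, and is recovered either by setting these variables to zero or by minimising over them. This property characterises the class. The model for these statements is Halmos's description [8] of contractions as the weak limits, and also the compressions, of unitary operators.

The closest earlier results known to us give necessary conditions on limits. In reflexive spaces, García and Lassonde [7] show that epi-limits of representative functions are representative, and that Mosco limits of representatives of maximal operators again represent maximal operators. Visintin [14] studies $\Gamma$-compactness of representative functions for a different topology, and shows that natural subclasses need not be stable. Our constructions use the theorem of Martínez-Legaz and Svaiter [9] on minimal convex functions above the duality product.

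From [4] we take only definitions. Theorem 11 shows that the conjugation formula of [4, Proposition 25] is false as stated (Remark 13). The almost convexity assertion [4, Theorem 57] is contradicted by an example of Boţ [2], based on work of Yang [15].

Section 1 fixes notation. Section 2 solves a finite interpolation problem for the pair $(F_T,P_T)$, and Sect. 3 introduces the regularity condition. Limits are classified in Sects. 4 and 5. The dilation theorem, which is independent of Sects. 2–5, is proved in Sect. 6.

## 1 Preliminaries

Let $X$ be a real Banach space and $Z=X\times X^*$. Unless stated otherwise, topological terms in $Z$ and $Z\times\mathbb R^m$ refer to the strong×weak\* topology. We use box norms, and $B_K$ denotes the closed ball of radius $K$ about the origin. The proper closed (lower semicontinuous) convex functions on $Z$ form the class $\Gamma(Z)$. For $z=(x,x^*)$ and $w=(y,y^*)$ put
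$$q(z)=\langle x,x^*\rangle,\qquad z\cdot w=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad f^{*\dagger}(w)=\sup_z\{z\cdot w-f(z)\}.$$
The continuous linear functionals on $Z$ are the maps $z\mapsto z\cdot w$. Hence $(f^{*\dagger})^{*\dagger}=f$ when $f\in\Gamma(Z)$ or $f\equiv+\infty$.

We identify operators with their graphs and write $M_f=\{z\mid f(z)=q(z)\}$. Set $F_T(z)=\sup_{t\in T}\{z\cdot t-q(t)\}$ and $P_T=F_T^{*\dagger}$. A point $z$ is monotonically related to $T$ iff $F_T(z)\le q(z)$. For maximal monotone $T$ we have [5]
$$q\le F_T\le P_T,\qquad M_{F_T}=M_{P_T}=T.\tag{1}$$

For $p=(z,\alpha)$ and $p'=(w,\beta)$ in $Z\times\mathbb R$ define
$$G(p,p')=\alpha+\beta-z\cdot w .$$
This function is symmetric, affine in each variable, and jointly continuous on bounded sets. Moreover
$$G(p,p)=2(\alpha-q(z)),\qquad \operatorname{epi}f^{*\dagger}=\{p'\mid G(p,p')\ge0\text{ for all }p\in\operatorname{epi}f\}.\tag{2}$$

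Given a net of sets $(A_i)$, let $\operatorname{Li}_KA_i$ (resp. $\operatorname{Ls}_KA_i$) consist of the points each of whose neighbourhoods meets $A_i\cap B_K$ eventually (resp. frequently). These sets are closed. Their unions over $K>0$ are denoted $\operatorname{Li}A_i$ and $\operatorname{Ls}A_i$.

**Definition 2** A net of functions $f_i$ on $Z$ has *bounded epi-limit* $f$, written $f_i\to f$, if
$$\{(z,\alpha)\mid\alpha>f(z)\}\subseteq\operatorname{Li}\operatorname{epi}f_i\quad\text{and}\quad\operatorname{Ls}\operatorname{epi}f_i\subseteq\operatorname{epi}f.$$

This is [4, Definition 11] with an arbitrary directed index set. A sequence may be regarded as the family $t\mapsto f_{\lceil t\rceil}$, $t>0$. By (2) and the continuity of $G$ on bounded sets,
$$f_i\to f\quad\Longrightarrow\quad\operatorname{Ls}\operatorname{epi}f_i^{*\dagger}\subseteq\operatorname{epi}f^{*\dagger}.\tag{3}$$

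**Remark 3** If $X$ is separable, the balls of $Z\times\mathbb R^m$ are separable and metrisable. Every subset of $Z\times\mathbb R^m$ is then separable and Lindelöf. Applying this to the complement of an epigraph, we see that a supremum of continuous affine functions on $Z$ is the supremum of countably many of them.

## 2 Interpolation by Fitzpatrick and Penot Functions

We start from a finite-dimensional case of the results of [9].

**Lemma 4** *If $E$ is finite-dimensional and $g\ge q$ is a proper convex function on $E\times E^*$, then $F_A\le g$ for some maximal monotone operator $A$ on $E$.*

*Proof* A proof is recalled in the Appendix. □

We say that an operator has *finite rank* if its range is a bounded subset of a finite-dimensional subspace of $X^*$.

**Lemma 5** *Let $W\subseteq Z\times\mathbb R$ be finite and nonempty, with $G(p,p)\ge0$ for all $p\in\operatorname{co}W$. Let $D$ be the convex hull of the $X^*$-components of its points. Then some maximal monotone $T$ with range in $D$ satisfies $W\subseteq\operatorname{epi}F_T$.*

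*Proof* Let $\sigma_D$ be the support function of $D$. The convex set
$$C=\operatorname{co}W+\{(y,0,\gamma)\mid y\in X,\ \gamma\ge\sigma_D(y)\}$$
lies in $\operatorname{epi}q$. Put $N=\operatorname{span}D$, and let $Q:X\to E=X/N_\perp$ be the quotient map, so that $E^*=N$. Apply Lemma 4 to
$$g(\xi,x^*)=\inf\{\alpha\mid (x,x^*,\alpha)\in C,\ Qx=\xi\},$$
and let $T=\{(x,x^*)\in X\times N\mid (Qx,x^*)\in A\}$.

This operator is monotone. We have $F_T(x,x^*)=F_A(Qx,x^*)$ for $x^*\in N$. For $x^*\notin N$ we have $F_T(x,x^*)=+\infty$, because $T$ is invariant under translation by $N_\perp\times\{0\}$. Thus $F_T(z)\le q(z)$ forces $z\in T$, so $T$ is maximal. Also $C\subseteq\operatorname{epi}F_T$.

Finally, for $t=(v,v^*)\in T$ and $(z,\alpha)\in W$,
$$\alpha+\sigma_D(y)\ge F_T(z+(y,0))\ge\langle y,v^*\rangle+z\cdot t-q(t)\qquad(y\in X).$$
Homogeneity gives $v^*\le\sigma_D$, that is, $v^*\in D$. □

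Infinite dimension enters only through the next lemma.

**Lemma 6** *Let $X$ be infinite-dimensional and $\Phi\subseteq Z$ finite. There is $(e,e^*)\in Z$ with $\|e\|=1$, $\|e^*\|\le3$, $\langle e,e^*\rangle=1$, and $\langle x,e^*\rangle=\langle e,x^*\rangle=0$ for all $(x,x^*)\in\Phi$.*

*Proof* See the Appendix. □

We call such a pair *orthogonal to* $\Phi$.

**Proposition 7** *Let $X$ be infinite-dimensional and let $U,V\subseteq Z\times\mathbb R$ be finite. There is a maximal monotone $T$ with $U\subseteq\operatorname{epi}F_T$ and $V\subseteq\operatorname{epi}P_T$ if and only if*
$$G(p,p)\ge0\quad\text{for all }p\in\operatorname{co}U,\tag{4}$$
$$G(p,p')\ge0\quad\text{for all }p\in U\cup V,\ p'\in V.\tag{5}$$
*One can take $T$ of finite rank, with range in $B_{M+1}$ if the $X^*$-components of $U\cup V$ lie in $B_M$.*

*Proof* Necessity follows from (1) and (2). For sufficiency we may assume $U\cup V\neq\emptyset$. List $V$ as $p_j=(w_j,\beta_j)$, $j\le m$. By (5), $c_j=\beta_j-q(w_j)\ge0$.

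Choose pairs $(e_j,e_j^*)$ in turn, each orthogonal to its predecessors and to the $Z$-components of $U\cup V$. Put
$$d_j=(3c_je_j,\ e_j^*/3),\qquad p_j^\pm=(w_j\pm d_j,\ \beta_j).$$
Then $q(w_j\pm d_j)=\beta_j$, so $G(p_j^+,p_j^+)=G(p_j^-,p_j^-)=0$, while $G(p_j^+,p_j^-)=4c_j\ge0$. For every choice of signs,
$$G(p_j^\pm,p_l^\pm)=G(p_j,p_l)\ge0\quad(j\ne l),\qquad G(p,p_j^\pm)=G(p,p_j)\ge0\quad(p\in\operatorname{co}U).$$
Together with (4), these inequalities show that Lemma 5 applies to $W=U\cup\{p_j^\pm\mid j\le m\}$.

The resulting $T$ has the stated range and satisfies $U\subseteq\operatorname{epi}F_T$. Since $F_T(w_j\pm d_j)\le q(w_j\pm d_j)$, both points $w_j\pm d_j$ lie in $T$. Hence $P_T(w_j\pm d_j)=\beta_j$, and convexity gives $P_T(w_j)\le\beta_j$. □

## 3 Marginal Functions

Because of the union over $K$, Definition 2 does not force a limit to be closed. Closedness is restored by treating the bound as an extra variable.

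**Definition 8** A function $f$ on $Z$ is *marginal* if there is a closed convex set $S\subseteq Z\times\mathbb R\times\mathbb R$, possibly empty, with
$$f(z)=\inf\{\alpha\mid (z,\alpha,r)\in S\text{ for some }r\}.$$

Every closed convex function is marginal, as one sees by taking $S=\operatorname{epi}f\times\mathbb R$.

**Lemma 9** *Every bounded epi-limit of convex functions $f_i$ is marginal.*

*Proof* Let $S$ be the ordinary topological lower limit of the convex sets $\{(p,r)\mid p\in\operatorname{epi}f_i,\ \|p\|\le r\}$. It is closed and convex. If $p\in\operatorname{Li}_K\operatorname{epi}f_i$ then $(p,K)\in S$. If $(p,r)\in S$ then $p\in\operatorname{Li}_{r+1}\operatorname{epi}f_i$. So $S$ projects onto $\operatorname{Li}\operatorname{epi}f_i$. □

**Lemma 10** *Let $f\ge q$ be marginal. There is a closed convex set $S_f\subseteq(Z\times\mathbb R)\times\mathbb R$ with the following properties.*

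1. *If $p=(z,\alpha)$ and $(p,r)\in S_f$, then $r\ge(1+\|p\|)^2$ and $\alpha\ge f(z)+1/r$.*
2. *If $\alpha>f(z)$, then $(z,\alpha,r)\in S_f$ for all large $r$.*
3. *For $\varepsilon>0$, the function $f_\varepsilon(z)=\inf\{\alpha+\varepsilon r\mid(z,\alpha,r)\in S_f\}$ is closed and convex, $f_\varepsilon\ge f$, and*
$$G(p,p')+\varepsilon r\ge0\quad\text{for all }(p,r)\in S_f,\ p'\in\operatorname{epi}f_\varepsilon^{*\dagger}.\tag{6}$$

*Proof* Take $S$ as in Definition 8. Let $S_f$ consist of the $(z,\alpha,r)$ such that $r\ge(1+\|(z,\alpha)\|)^2$ and
$$(z,\alpha_0,r_0)\in S,\quad \alpha\ge\alpha_0+1/r\qquad\text{for some }\alpha_0,r_0\in[-r,r].$$
These constraints are jointly convex and closed. Along a convergent net the auxiliary variables $\alpha_0,r_0$ are eventually bounded. Hence $S_f$ is convex and closed. Parts 1 and 2 are immediate.

On $S_f$ we have $|\alpha|\le\sqrt r$, so an upper bound on $\alpha+\varepsilon r$ confines $(\alpha,r)$ to a compact set. This gives the lower semicontinuity of $f_\varepsilon$. The rest of part 3 follows from the definitions and (2). □

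## 4 The Limits of Fitzpatrick and Penot Functions

**Theorem 11** *Let $X$ be an infinite-dimensional real Banach space and $h,k:Z\to[-\infty,+\infty]$. The following are equivalent.*

1. *There is a net of maximal monotone operators $T_i$ with $F_{T_i}\to h$ and $P_{T_i}\to k$.*
2. *The functions $h$ and $k$ are marginal, $q\le h\le k$, and $h^{*\dagger}\le k$.*

*The operators can be taken of finite rank. If $X$ is separable, the net can be taken to be a sequence.*

*Proof* That 1 implies 2 follows from Lemma 9, (1), (3), and the continuity of $q$ on bounded sets.

Assume 2. A point of $\operatorname{epi}P_T$ supplies an affine minorant of $F_T$, and conversely. So both the upper and the lower estimates can be imposed through Proposition 7. The required data need not satisfy (4) and (5), and we correct them along one new direction.

*Step 1: the data.* Let $\varepsilon$ range over $\{1,\frac12,\frac13,\dots\}$, and consider four sets of labels:
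$$\mathcal A=S_h,\qquad\mathcal B=S_h\cap S_k,$$
$$\mathcal C=\{(p,\varepsilon)\mid p\in\operatorname{epi}k_\varepsilon^{*\dagger}\},\qquad\mathcal D=\{(p,\varepsilon)\mid p\in\operatorname{epi}h_\varepsilon^{*\dagger}\}.$$
Select finitely many labels from each, together with a finite set $X_0\subseteq X$. Take $(e,e^*)$ orthogonal to $X_0\times\{0\}$ and to the $Z$-components of the selected labels. For $p=(x,x^*,\alpha)$ write
$$p[a,b]=(x+ae,\ x^*-be^*,\ \alpha).$$
For selected points $p,p'$, or convex combinations of them,
$$G(p[a,b],p'[a',b'])=G(p,p')+ab'+a'b.\tag{7}$$

To a label $(p,r)$ from $\mathcal A$ or $\mathcal B$ assign the point $p[0,r]$. To a label $(p,\varepsilon)$ from $\mathcal C$ or $\mathcal D$ assign
$$\hat p=p[\varepsilon,\,2c^2/\varepsilon],\qquad\text{where }\rho=1+\|p\|,\quad c=4\rho^3/\varepsilon^2\ge\rho .$$
Let $U$ consist of the points assigned to the selected labels from $\mathcal A$ and $\mathcal C$. Let $V$ consist of those from $\mathcal B$ and $\mathcal D$.

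*Step 2: the interpolation conditions.* We use $|G(p,p')|\le2(1+\|p\|)(1+\|p'\|)$. For two selected labels from $\mathcal C\cup\mathcal D$, possibly equal, (7) gives
$$G(\hat p,\hat p')\ge-2cc'+2\frac{\varepsilon}{\varepsilon'}c'^2+2\frac{\varepsilon'}{\varepsilon}c^2\ge2cc'.\tag{8}$$
Let $(p_0,r)\in S_h$ be a convex combination of selected labels from $\mathcal A$. Since $h\ge q$, part 1 of Lemma 10 gives
$$G(p_0[0,r],p_0[0,r])\ge\frac2r,\qquad G(p_0[0,r],\hat p)\ge\varepsilon r-2\rho\sqrt r\ge-\frac{2c}{\sqrt r}.\tag{9}$$
For the last inequality, note that if $\varepsilon r-2\rho\sqrt r<0$ then $r<4\rho^2/\varepsilon^2$, and so $2\rho r<2c$.

Every point of $\operatorname{co}U$ has the form $\bar p=\lambda p_0[0,r]+\sum_j\mu_j\hat p_j$, with nonnegative coefficients summing to one. (The first term is absent if nothing was selected from $\mathcal A$.) By (8) and (9),
$$G(\bar p,\bar p)\ge2\Big(\frac{\lambda}{\sqrt r}-\sum_j\mu_jc_j\Big)^2\ge0 .$$
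This is (4). Condition (5) splits into four cases, according to the labels involved.

- For $\mathcal A\cup\mathcal B$ against $\mathcal B$, use (7), (2) and $h^{*\dagger}\le k$.
- For $\mathcal A\cup\mathcal B$ against $\mathcal D$, use (7) and (6) with $f=h$.
- For $\mathcal C$ against $\mathcal B$, use (7) and (6) with $f=k$.
- For $\mathcal C\cup\mathcal D$ against $\mathcal D$, use (8).

Proposition 7 now provides a maximal monotone operator $T_i$ of finite rank for each selection $i$. Direct the selections by inclusion. The associated functionals $e_i^*$ are bounded and tend weak\* to $0$.

*Step 3: upper estimates.* Let $(p,r)\in\mathcal A$. Eventually $p[0,r]$, formed with $(e_i,e_i^*)$, lies in $\operatorname{epi}F_{T_i}\cap B_{4r}$, and these points converge to $p$. Hence
$$p\in\operatorname{Li}_{4r}\operatorname{epi}F_{T_i}.\tag{10}$$
By part 2 of Lemma 10, $\operatorname{Li}\operatorname{epi}F_{T_i}$ contains the strict epigraph of $h$. Since $h\le k$, the set $\mathcal B$ projects onto the strict epigraph of $k$. The same argument places that epigraph in $\operatorname{Li}\operatorname{epi}P_{T_i}$.

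*Step 4: lower estimates.* Let $p=(z,\alpha)\in\operatorname{Ls}_K\operatorname{epi}F_{T_i}$. Along a subnet, $p$ is the limit of points $p_j=(x_j,x_j^*,\alpha_j)\in\operatorname{epi}F_{T_j}\cap B_K$. Fix $(p',\varepsilon)\in\mathcal D$, with constant $c'$. Eventually $\hat p'\in\operatorname{epi}P_{T_j}$, so
$$0\le G(p_j,\hat p')=G(p_j,p')-\varepsilon\langle e_j,x_j^*\rangle+\frac{2c'^2}{\varepsilon}\langle x_j,e_j^*\rangle .$$
The last term tends to $0$, because $x_j$ converges in norm. Therefore $G(p,p')\ge-\varepsilon K$ for every $p'\in\operatorname{epi}h_\varepsilon^{*\dagger}$. As $h_\varepsilon$ is closed and convex, this gives
$$\alpha+\varepsilon K\ge h_\varepsilon(z)\ge h(z).$$
Letting $\varepsilon\to0$ shows that $p\in\operatorname{epi}h$. Using $\mathcal C$ in place of $\mathcal D$ gives $\operatorname{Ls}\operatorname{epi}P_{T_i}\subseteq\operatorname{epi}k$. This proves 1.

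*Step 5: sequences.* Let $X$ be separable. By Remark 3 we can retain countably many labels as follows. For each integer $r$, keep dense subsets of $\{p\mid(p,r)\in\mathcal A\}$ and $\{p\mid(p,r)\in\mathcal B\}$. For each $\varepsilon$, keep labels from $\mathcal C$ and $\mathcal D$ whose affine functions have suprema $k_\varepsilon$ and $h_\varepsilon$.

Construct $T_n$ from the first $n$ retained labels and the first $n$ terms of a dense sequence in $X$. Again $e_n^*\to0$ weak\*, and Step 4 applies with the retained labels. Since $\operatorname{Li}_{4r}$ is closed, (10) and its analogue for $\mathcal B$ extend to all labels with integer $r$. This suffices for Step 3. □

Taking $k\equiv+\infty$ for the sufficiency, we obtain the one-sided statement.

**Corollary 12** *On an infinite-dimensional real Banach space, the bounded epi-limits of nets of Fitzpatrick functions are exactly the marginal functions $h\ge q$. Sequences give the same class when the space is separable.*

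**Remark 13** Let $X$ be separable and infinite-dimensional, and let $h=k$ be the indicator function of $\{(0,0)\}$. Theorem 11 gives $f_n=F_{T_n}\in\Gamma(Z)$ with $f_n\to h$ and $f_n^{*\dagger}\to h$, although $h^{*\dagger}\equiv0$. The conjugates majorise $q$, and they are eventually bounded above along a bounded sequence. So the hypotheses of [4, Proposition 25] hold, while its formula (27) would give $h=h^{*\dagger}$. This does not affect the bigger-conjugate property of the particular function in [4, Corollary 44], which is the sum of an indicator function and its conjugate.

## 5 Limits That Respect Conjugation

A uniform bound on the ranges removes the behaviour seen in Remark 13.

**Proposition 14** *Let $X$ be a real Banach space, and let $T_i$ be maximal monotone operators with ranges in $B_M$. If $F_{T_i}\to h\in\Gamma(Z)$, then $P_{T_i}\to h^{*\dagger}$.*

*Proof* We have $F_{T_i}(x+v,x^*)\le F_{T_i}(x,x^*)+M\|v\|$. With (1), this shows that $F_{T_i}$ and $P_{T_i}$ are infinite off $X\times B_M$.

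By (3), it is enough to fix $w=(y,y^*)$ and $\beta>h^{*\dagger}(w)$ and to prove $(w,\beta)\in\operatorname{Li}\operatorname{epi}P_{T_i}$. The functions
$$\psi_i(x)=\inf_{x^*\in B_M}\{F_{T_i}(x,x^*)-(x,x^*)\cdot w\}+\beta$$
are finite, convex and equi-Lipschitz on $X$. Since $h$ is proper, $\operatorname{epi}F_{T_i}$ eventually meets a fixed ball. Hence $\psi_i(0)\le C$ eventually, for some $C>0$. Weak\* compactness of $B_M$ and the inclusion $\operatorname{Ls}\operatorname{epi}F_{T_i}\subseteq\operatorname{epi}h$ give
$$\liminf_i\psi_i(x)\ge\beta-h^{*\dagger}(w)>0\qquad(x\in X).$$

Let $E\subseteq X$ be a finite-dimensional subspace and $R>0$. Eventually $\psi_i\ge0$ on the compact set $E\cap B_R$. Convexity then gives $\psi_i\ge-(C/R)\|\cdot\|$ on $E$. By the Hahn–Banach sandwich theorem there is $v_i^*\in X^*$ with $v_i^*\le\psi_i$ on $X$ and $\|v_i^*|_E\|\le C/R$.

The inequality $v_i^*\le\psi_i$ says that $P_{T_i}(y,y^*+v_i^*)\le\beta$. In particular $y^*+v_i^*\in B_M$. As $E$ and $R$ were arbitrary, $(w,\beta)\in\operatorname{Li}\operatorname{epi}P_{T_i}$. □

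Recall that, in a reflexive space, a sequence $f_n$ *Mosco converges* to $f$ if two conditions hold. Every point of $\operatorname{epi}f$ is a norm limit of points $p_n\in\operatorname{epi}f_n$, and every weak limit of a subsequence of points $p_n\in\operatorname{epi}f_n$ lies in $\operatorname{epi}f$. For proper closed convex functions this implies Mosco convergence of the conjugates [10].

**Theorem 15** *Let $X$ be an infinite-dimensional real Banach space and $h\in\Gamma(Z)$. All operators below are maximal monotone.*

1. *$h$ is bigger-conjugate iff $F_{T_i}\to h$ and $P_{T_i}\to h^{*\dagger}$ for some net $(T_i)$.*
2. *Suppose $\operatorname{dom}h\subseteq X\times B_M$ for some $M$. Then $h$ is bigger-conjugate iff $F_{T_i}\to h$ for some net $(T_i)$ with uniformly bounded ranges.*
3. *Suppose $X$ is separable and reflexive. Then $h$ is bigger-conjugate iff it is the Mosco limit of a sequence $F_{T_n}$.*

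*In each case the operators can be chosen of finite rank and with $\operatorname{Li}T_i=\operatorname{Ls}T_i=M_h$. If $X$ is separable, they can be chosen to form a sequence.*

*Proof* In each "if" statement the Penot functions converge to $h^{*\dagger}$. This holds by assumption in part 1, by Proposition 14 in part 2, and by [10] in part 3. The inequalities (1) then pass to the limit.

Conversely, let $h$ be bigger-conjugate. Any finite sets $U\subseteq\operatorname{epi}h$ and $V\subseteq\operatorname{epi}h^{*\dagger}$ satisfy (4) and (5), because $\operatorname{epi}h^{*\dagger}\subseteq\operatorname{epi}h\subseteq\operatorname{epi}q$. For $i=(U,V)$ let $T_i$ be given by Proposition 7, and direct these pairs by inclusion. In part 2 all the ranges lie in $B_{M+1}$.

Each point of $\operatorname{epi}h$ eventually belongs to $\operatorname{epi}F_{T_i}$. For each $p'\in\operatorname{epi}h^{*\dagger}$, eventually
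$$\operatorname{epi}F_{T_i}\subseteq\{p\mid G(p,p')\ge0\},\tag{11}$$
and these closed half-spaces intersect in $\operatorname{epi}h$. Thus $F_{T_i}\to h$, and symmetrically $P_{T_i}\to h^{*\dagger}$.

It follows that $\operatorname{Ls}T_i\subseteq M_h$. Now let $z\in M_h$ and $p=(z,q(z))$. For $p'\in\operatorname{epi}h$, the point $p_\lambda=(1-\lambda)p+\lambda p'$ satisfies $G(p_\lambda,p_\lambda)\ge0$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $G(p,p')\ge0$. So $p\in\operatorname{epi}h^{*\dagger}$, and $z\in T_i$ as soon as $p\in V$. Hence $M_h\subseteq\operatorname{Li}T_i$.

If $X$ is separable, choose countable subsets of $\operatorname{epi}h$, $\operatorname{epi}h^{*\dagger}$ and $\{(z,q(z))\mid z\in M_h\}$ that are dense within each ball of integer radius. Let $U_n$ exhaust the first, and $V_n$ the union of the other two. The argument above applies, since each $\operatorname{Li}_K$ is closed. If $X$ is also reflexive, choose these subsets to be norm dense. Every point of $\operatorname{epi}h$ is then a norm limit of points of $\operatorname{epi}F_{T_n}$, and the half-spaces in (11) are weakly closed. This is Mosco convergence. □

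For example, let $f$ be proper, closed and convex on an infinite-dimensional $X$. Then $f(x)+f^*(x^*)$ is a limit of Fitzpatrick functions of operators converging to $\partial f$.

**Remark 16** Infinite dimension is needed in Theorems 11 and 15. Let $X=\mathbb R^d$, $d\ge1$, and $h=\frac12|x|^2+\frac12|x^*|^2=h^{*\dagger}$. Definition 2 is then ordinary epi-convergence, which is metrisable.

Suppose $F_{T_n}\to h$. As $h$ is finite, the convergence is uniform on bounded sets [12, Theorem 7.17]. Given $z$, take $t_n\in T_n$ with $z\cdot t_n-q(t_n)\ge F_{T_n}(z)-1/n$. These nearly exact affine minorants have bounded slopes. A cluster point $t$ of $(t_n)$ lies in $M_h$, so $t=(u,u)$, and
$$h(z)=z\cdot t-q(t)\le\tfrac14|x+x^*|^2 .$$
This is false for $x\ne x^*$. We do not classify the limits in finite dimensions.

## 6 Dilation of Bigger-Conjugate Functions

In Proposition 7, a point of $\operatorname{epi}P_T$ was split into two points lying over the graph of $T$. We now carry out such splittings in new coordinates, while keeping $h$ unchanged on $Z$. Closedness must be preserved at every step, so we use an explicit operation. It is a hyperbolic rotation in the homogeneous coordinates familiar from Möbius geometry.

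For a real Hilbert space $H$ let $L(H)=Z\times\mathbb R\times\mathbb R\times H$, where $H$ has its norm topology. Define
$$[(z,\alpha,\tau,u),(z',\alpha',\tau',u')]=\alpha\tau'+\alpha'\tau-z\cdot z'-(u,u')_H .$$
The continuous linear functionals on $L(H)$ are the maps $[\cdot,v]$. A vector $v$ is *isotropic* if $[v,v]=0$. For $C\subseteq L(H)$ put
$$C^+=\{v\in L(H)\mid[v,v']\ge0\text{ for all }v'\in C\}.$$
Then $C^{++}=C$ for nonempty closed convex cones. If $H$ is a closed subspace of $H'$, orthogonal projection induces a map $\pi_H:L(H')\to L(H)$.

**Definition 17** A closed convex cone $\mathcal K\subseteq L(H)$ is *admissible* if $\mathcal K^+\subseteq\mathcal K$ and $[v,v]\ge0$ for all $v\in\mathcal K$. A cone $\mathcal K'\subseteq L(H')$ *extends* $\mathcal K$ if $\mathcal K\subseteq\mathcal K'$ and $\pi_H\mathcal K'\subseteq\mathcal K$.

Extension is transitive. Since $[v,v']=[\pi_Hv,v']$ for $v'\in L(H)$, it implies
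$$\mathcal K^+\subseteq\mathcal K'^+,\qquad\pi_H\mathcal K'^+\subseteq\mathcal K^+ .\tag{12}$$

**Lemma 18** *Let $\mathcal K\subseteq L(H)$ be admissible, and let $p\in\mathcal K^+$ with $[p,p]>0$. Then $\mathcal K$ has an admissible extension $\mathcal K'\subseteq L(H\oplus\mathbb R)$ such that $\mathcal K'^+$ contains the two isotropic vectors $(p,\pm[p,p]^{1/2})$.*

*Proof* We may assume $[p,p]=1$. Write $v\in L(H)$ as $v_0+sp$, where $s=[v,p]$. For real $u$ with $|u|\le s$ put
$$\sigma=\sqrt{s^2-u^2},\qquad\Theta(v,u)=v_0+\sigma p,$$
and define
$$\mathcal K'=\{(v,u)\mid |u|\le s,\ \Theta(v,u)\in\mathcal K\}.$$
This is a closed cone. It is convex because $\sigma$ is concave and $p\in\mathcal K$. It extends $\mathcal K$, since $s\ge0$ and $\Theta(v,0)=v$ for $v\in\mathcal K$, and since $v=\Theta(v,u)+(s-\sigma)p$.

Whenever $|u|\le s$ and $|u'|\le s'$, we have $ss'-uu'\ge\sigma\sigma'$. Hence
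$$[(v,u),(v',u')]=[v_0,v_0']+ss'-uu'\ge[\Theta(v,u),\Theta(v',u')].$$
In particular the quadratic form is nonnegative on $\mathcal K'$. The vectors $(p,\pm1)$ lie in $\mathcal K'$, as $\Theta$ vanishes there. They lie in $\mathcal K'^+$, as $|u|\le s$ on $\mathcal K'$.

It remains to show $\mathcal K'^+\subseteq\mathcal K'$. Let $(v',u')\in\mathcal K'^+$. Testing against $(p,\pm1)$ gives $|u'|\le s'$. For $v=v_0+sp\in\mathcal K$ and $\theta\in\mathbb R$, the vector $(v_0+(s\cosh\theta)p,\ s\sinh\theta)$ lies in $\mathcal K'$. Therefore
$$0\le[v_0,v_0']+s\inf_\theta\,(s'\cosh\theta-u'\sinh\theta)=[v_0,v_0']+s\sigma'=[v,\Theta(v',u')].$$
So $\Theta(v',u')\in\mathcal K^+\subseteq\mathcal K$, as required. □

**Lemma 19** *Let $\mathcal K_\gamma\subseteq L(H_\gamma)$ be a nonempty family of admissible cones, totally ordered by extension. Let $H$ be the completion of $\bigcup_\gamma H_\gamma$. Then the cones have a common admissible extension in $L(H)$.*

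*Proof* Write $\pi_\gamma=\pi_{H_\gamma}$ and let $\mathcal K=\{v\mid\pi_\gamma v\in\mathcal K_\gamma\text{ for all }\gamma\}$. This closed convex cone extends every $\mathcal K_\gamma$. On it, $[v,v]=\lim_\gamma[\pi_\gamma v,\pi_\gamma v]\ge0$. If $v\in\mathcal K^+$, then (12) gives $\pi_\gamma v\in\mathcal K_\gamma^+\subseteq\mathcal K_\gamma$ for every $\gamma$, so $v\in\mathcal K$. □

We identify $(X\times H)\times(X\times H)^*$ with $Z\times(H\times H)$.

**Theorem 20** *Let $X$ be any real Banach space and $h\in\Gamma(Z)$. Then $h$ is bigger-conjugate if and only if there are a Hilbert space $H$ and a maximal monotone operator $T$ on $X\times H$ such that*
$$h(z)=F_T(z,0)=\min_{\zeta\in H\times H}F_T(z,\zeta)\qquad\text{for all }z\in Z.\tag{13}$$
*In this case $h^{*\dagger}=P_T(\cdot,0)$. If $X$ is separable, $H$ can be taken separable.*

*Proof* If (13) holds, then $h\ge q$ by (1), and
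$$h^{*\dagger}(w)=\sup_{z,\zeta}\{z\cdot w-F_T(z,\zeta)\}=P_T(w,0)\ge F_T(w,0)=h(w).$$
Now suppose that $h$ is bigger-conjugate.

*Step 1: the initial cone.* Call $C\cap\{\tau=1\}$ the *slice* of a cone $C$. Suppose a closed convex cone lies in $\{\tau\ge0\}$ and its slice contains a point $v_1$. Then it is the closed cone generated by its slice, since each of its points $v$ is the limit of $v+\lambda v_1$ as $\lambda\downarrow0$.

Let $\mathcal K_0\subseteq L(\{0\})$ be the closed cone generated by $\operatorname{epi}h\times\{1\}$. By (2), the slice of $\mathcal K_0^+$ is $\operatorname{epi}h^{*\dagger}\times\{1\}$, which is nonempty. By biconjugation, the slice of $\mathcal K_0$ is $\operatorname{epi}h\times\{1\}$.

The vector $\omega$ with $z=0$, $\alpha=1$, $\tau=0$ belongs to $\mathcal K_0$, and $[\cdot,\omega]=\tau$. So both cones lie in $\{\tau\ge0\}$. The approximation by $v+\lambda v_1$ now turns $h\le h^{*\dagger}$ into $\mathcal K_0^+\subseteq\mathcal K_0$, and $h\ge q$ into $[v,v]\ge0$ on $\mathcal K_0$. Thus $\mathcal K_0$ is admissible.

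*Step 2: iteration.* Given an admissible $\mathcal K_n\subseteq L(H_n)$, let $\Sigma_n$ be the slice of $\mathcal K_n^+$, and well-order a dense subset $D_n$ of $\Sigma_n$. Apply Lemma 18 successively to the non-isotropic members of $D_n$, using Lemma 19 at limit stages and at the end. This is legitimate because, by (12), a vector of a dual cone stays in the dual cone of every extension. We obtain an admissible extension $\mathcal K_{n+1}$ in which each point of $D_n$ is the midpoint of two isotropic points of $\Sigma_{n+1}$, possibly equal.

Let $\mathcal K\subseteq L(H)$ be the common extension of the $\mathcal K_n$ given by Lemma 19. If $X$ is separable then, as in Remark 3, each $D_n$ can be taken countable, and $H$ is separable.

Let $\Sigma$ be the slice of $\mathcal K^+$, and $\Sigma^0$ its set of isotropic points. The closed convex hull of $\Sigma^0$ contains every $D_n$, and hence every $\Sigma_n$. Each $v\in\Sigma$ is the limit of the points $\pi_{H_n}v\in\Sigma_n$, so this hull is $\Sigma$. Since $\omega\in\mathcal K$, the cone $\mathcal K^+$ is generated by its slice. Consequently
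$$\mathcal K=\mathcal K^{++}=(\Sigma^0)^+.\tag{14}$$

*Step 3: the operator.* Define
$$T=\{(z,\ u/\sqrt2,\ u/\sqrt2)\mid(z,\alpha,1,u)\in\Sigma^0\}.$$
Isotropy means $\alpha=q(z)+\frac12\|u\|^2$, which is the duality product at the corresponding point of $T$. If $t,t'\in T$ correspond to $v,v'\in\Sigma^0$, the duality product at $t-t'$ is therefore $[v,v']$. This is nonnegative because $\mathcal K^+\subseteq\mathcal K$, so $T$ is monotone. By (14),
$$F_T(z,a,b)\le\alpha\iff\big(z,\alpha,1,(a+b)/\sqrt2\big)\in\mathcal K.\tag{15}$$

Suppose $(z,a,b)$ is monotonically related to $T$. Then (15), with $\alpha=q(z)+(a,b)_H$, gives a vector $v\in\mathcal K$ with $[v,v]=-\frac12\|a-b\|^2$. Hence $a=b$ and $v$ is isotropic. For $v'\in\mathcal K$ and $\lambda>0$ we have $[v+\lambda v',v+\lambda v']\ge0$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $[v,v']\ge0$. Thus $v\in\Sigma^0$ and $(z,a,b)\in T$, so $T$ is maximal.

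Finally, $\mathcal K$ extends $\mathcal K_0$. By (15), $h(z)\le\alpha$ implies $F_T(z,0)\le\alpha$, and $F_T(z,\zeta)\le\alpha$ implies $h(z)\le\alpha$. This is (13). □

**Example 21** For $X=\mathbb R$, the function $h=\frac12x^2+\frac12x^{*2}$ is not a limit of Fitzpatrick functions, by Remark 16. It nevertheless has a dilation with $H=\mathbb R^2$, namely
$$T(x,a)=\big(x-\sqrt2\,d(a),\ a\big),\qquad d(a)=|a_1|-|a_2| .$$
Since $d$ is $\sqrt2$-Lipschitz, $T$ is monotone and continuous, hence maximal. The least value of $\|a\|^2$ subject to $d(a)=s$ is $s^2$, so
$$F_T(z,0)=\sup_{y,s\in\mathbb R}\{xy+yx^*-y^2+\sqrt2\,s(y-x)-s^2\}=\tfrac12x^2+\tfrac12x^{*2}.$$
As $d$ is even, the convex function $F_T(z,\cdot)$ is even, and so it attains its minimum at $0$.

## Appendix

**Proof of Lemma 4** We follow the minimality argument of [9]. By Zorn's lemma there is a minimal convex function $f$ with $q\le f\le g$. It is closed, since $q$ is continuous.

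Let $\beta\ge\max\{f^{*\dagger}(w),q(w)\}$ be real. By (2), $G(p,p)\ge0$ on the convex hull of $\operatorname{epi}f\cup\{(w,\beta)\}$. Minimality then gives $f(w)\le\beta$. Thus $f\le\max\{f^{*\dagger},q\}$, and so $f\le f^{*\dagger}$ wherever $f>q$. If instead $f(w)=q(w)$, then $f^{*\dagger}(w)\ge w\cdot w-f(w)=f(w)$.

So $f$ and $f^{*\dagger}$ both majorise $q$. For a proper closed convex function on a reflexive space, this makes $A=M_f$ maximal monotone [3, Theorem 3.1]. As $F_A$ is the least representative function of $A$ [5], we have $F_A\le f\le g$. □

**Proof of Lemma 6** This is Mazur's argument for constructing basic sequences. Let $E$ be the span of the $X$-components of $\Phi$. Choose finitely many $\varphi_l\in X^*$ of norm one with $\|x\|\le2\max_l|\langle x,\varphi_l\rangle|$ on $E$. Take a unit vector $e$ annihilated by all the $\varphi_l$ and by the $X^*$-components of $\Phi$.

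For $x\in E$ we have $\|x\|\le2\|x+e\|$, so $1\le\|x+e\|+\|x\|\le3\|x+e\|$. The Hahn–Banach theorem gives $e^*$ vanishing on $E$, with $\langle e,e^*\rangle=1$ and $\|e^*\|\le3$. □
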